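# Sharp Mixing Time of the Metropolis Chain for Matching Problems with a Typical Global Utility Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis chain on the perfect matchings of $K_{n,n}$ for a global utility with values in $[0,1]$. Bounds that cover every utility are polynomial only for inverse temperatures $\beta=O(\ln n)$. We show that, for all but a vanishing fraction of utilities, rapid mixing holds exactly when $\beta=O(n)$. For $1\le\beta\le n^{4/3}$, the $\epsilon$-mixing time from the worst initial matching is asymptotic to
$$\frac{n\ln n}{2a(\beta)}+e^{1-\gamma}\beta\,(n/e)^{2\beta/n}\ln\frac1\epsilon,\qquad a(\beta)=\frac2\beta-\frac2{e^\beta-1},$$
where $\gamma$ is Euler's constant. In particular, the cutoff of random transpositions survives until $\beta\sim n/2$, and we determine the window in which it disappears.

## I. Introduction

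Many scheduling and allocation problems ask for a matching whose value is not a sum over its edges. Moothedath, Chaporkar and Belur [1] allow an arbitrary utility $U$ on the perfect matchings of a complete bipartite graph. They sample from the Gibbs distribution $\pi\propto e^{\beta U}$ using a Metropolis chain that exchanges the partners of two nodes. Their bound on the mixing time is a polynomial times $e^{6\beta(U_{\max}-U_{\min})}$.

Some exponential factor is unavoidable. If $U$ is the indicator of the even permutations, then leaving an even matching takes about $e^\beta$ steps. But this utility is highly structured, whereas the model is meant for utilities with no particular structure. We therefore ask how fast the chain mixes for *most* utilities.

Consider $K_{n,n}$, and let $\mathcal N$ be its set of perfect matchings. Draw $U$ uniformly from $[0,1]^{\mathcal N}$, so that its values are independent, and then keep it fixed. Let $P$ be the transition matrix of Algorithm 1 of [1], and let
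$$\tau_\epsilon=\min\{t:\ \max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\epsilon\}.$$
The initial matching is thus chosen with full knowledge of $U$. The answer involves two times:
$$t_*=\frac{n\ln n}{2a},\quad\text{where } a=\frac2\beta-\frac2{e^\beta-1},\qquad\text{and}\qquad \theta_*=e^{1-\gamma}\beta\,(n/e)^{2\beta/n}.$$
The first is the time needed to accept $\frac12n\ln n$ proposals. The second is the mean holding time of the deepest local maximum.

For constant utility the chain is the random transposition shuffle, whose cutoff is due to Diaconis and Shahshahani [2]. The Holley–Stroock perturbation argument [4] and the modified log-Sobolev inequality for that shuffle [5] give the bound $O(e^\beta n\ln n)$ in continuous time. This is again polynomial only for $\beta=O(\ln n)$. Jiang [6] proved cutoff from the identity for a Metropolis chain with Ewens equilibrium, using algebraic structure that is absent here.

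The closest disordered model is the random energy model on the hypercube. Fontes, Isopi, Kohayakawa and Picco [7] found the exponential order of its Metropolis spectral gap, and Černý and Wassmer [8] proved aging. Those results concern Gaussian energies and exponentially long times. Traps are known to destroy cutoff for walks in one-dimensional random environments [9] and, from the worst start, on sparse random graphs [10]. We know of no earlier first-order formula for the mixing time of the present chain on a random landscape.

Our contributions are the following.

- We prove that $\tau_\epsilon\sim t_*+\theta_*\ln(1/\epsilon)$ for $1\le\beta\le n^{4/3}$.
- We give a local condition on the initial matching that guarantees cutoff at $t_*$ throughout this range, even when $\tau_\epsilon$ is superpolynomial.
- We show that rapid mixing holds precisely for $\beta=O(n)$, and that cutoff is lost at $\beta=\frac n2\big(1+\frac{\ln\ln n+O(1)}{\ln n}\big)$.

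Several devices in the proof are borrowed. These are lifting a walk to a covering tree [11], regeneration on trees [12], comparing two walks in one environment as for directed polymers [13], and Talagrand's inequality [14].

Section II describes the chain and its landscape. Section III develops the tools for a chain started in equilibrium. Section IV states and proves the main results, and Section V concludes. The preliminary lemmas are proved in the Appendix.

## II. The Chain and Its Landscape

### A. Transitions

Identify $\mathcal N$ with $S_n$. Write $x\sim y$ if $x^{-1}y$ is a transposition. Let $\rho$ be the graph distance, and let $B(x,r)$ be the closed ball. Put
$$N=n!,\qquad d=\tbinom n2,\qquad q=2/n^2,\qquad K=\lceil\ln^2n\rceil,\qquad k=\tfrac12n\ln n=at_*.$$
The *height* of $x$ is $h_x=\beta(1-U(x))$, and its *weight* is $w_x=e^{-h_x}\le1$. A step proposes each neighbour with probability $q$, and proposes the current state with probability $1/n$. Thus
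$$P(x,y)=q\min\{1,w_y/w_x\}\qquad(y\sim x).$$
A change of state is a *jump*. The exit probability is $\lambda(x)=1-P(x,x)$, and the jump kernel is $\hat P(x,y)=P(x,y)/\lambda(x)$. A vertex is *queried* if it is the initial state or has been proposed.

For independent weights $w,w'$ we have
$$\bar w:=\mathbb Ew=\frac{1-e^{-\beta}}\beta,\qquad a=\frac{\mathbb E\min\{w,w'\}}{\bar w},\qquad \frac1{2\beta}\le\bar w\le a\le\frac2\beta .$$
Set $\tilde\pi(x)=w_x/(N\bar w)$. By Chebyshev's inequality, $\|\tilde\pi-\pi\|_1\to0$ in probability.

Unless stated otherwise, $1\le\beta\le n^{4/3}$ and $n$ is large. The letters $c,C$ denote positive absolute constants, and "w.h.p." means with probability tending to one. The law of the chain from $x$, for fixed $U$, is $P_x$.

### B. Preliminary Results

A word in the transpositions is *reduced* if consecutive letters differ. We write $[\omega]\in S_n$ for the product of the word $\omega$.

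**Lemma II.1.**

(a) *A vertex at distance $r$ from $v$ has at most $r(r+1)/2$ neighbours closer to $v$. Its other neighbours are at distance $r+1$. Two distinct vertices have at most three common neighbours.*

(b) *The conjugacy class of $x$ has at least $(n/2e)^{\rho({\rm id},x)}$ elements.*

(c) *Let $\omega$ be a uniform reduced word of length $\ell\ge1$. The probability that $[\omega]={\rm id}$ is at most $Cd^{-2}$ for $\ell=4$, at most $Cd^{-3}$ for $\ell\ge6$, and zero otherwise.*

(d) *For this word, $\rho({\rm id},[\omega])\ge\min\{\ell/60,\,7n/12\}$ except with probability $e^{-\ell/40}+Ce^{-n/40}$.*

Divide $[0,1]$ into $J=\lceil100\beta\rceil$ equal intervals. Call $x$ *regular* if each interval contains the utilities of between $0.99d/J$ and $1.01d/J$ neighbours of $x$. Chernoff's bound gives
$$\mathbb P(x\text{ is irregular})\le e^{-cd/\beta}\le e^{-c'n^{2/3}}.\tag{1}$$

**Lemma II.2.** *W.h.p. every vertex has fewer than $\lceil\sqrt n\rceil$ irregular neighbours. Every regular $x$ satisfies*
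$$\lambda(x)\ge\frac c\beta,\qquad \hat P(x,y)\le\frac{2\min\{1,w_y/w_x\}}{d\bar w}\le\frac{C\beta}d,\qquad \sum_y\hat P(x,y)h_y\le\tfrac34h_x+2.\tag{2}$$

**Lemma II.3.** *Suppose that all of $B(v,R)$ is regular, where $R\le2K$. Put $r=\min\{\rho(u,v),R\}$, and let $0\le i<r$. Then*
$$P_u(\text{the chain enters }B(v,i)\text{ within }t\text{ steps})\le n^{-(r-i)/2}+t\,n^{-(R-i)/2}.$$

Let $\lambda^-(x)$ be $q$ times the sum of the weights of the neighbours of $x$, with the $\lceil\sqrt n\rceil$ largest omitted. Since $P(x,y)\ge qw_y$, Lemma II.2 shows that w.h.p.
$$P(x,\{\text{regular neighbours of }x\})\ge\lambda^-(x)\quad\text{for all }x.\tag{3}$$

**Lemma II.4.** *Fix $\eta>0$. The following hold w.h.p.*

(a) *Every $x$ has $1/\lambda^-(x)\le e^{2\eta}\max\{\theta_*,\beta\sqrt n\}$.*

(b) *If $\beta\ge n/3$, then at least two vertices have $\lambda(x)\le e^{3\eta}/\theta_*$.*

We also use the theorem of Diaconis and Shahshahani [2]. See [3] for the following version without holding.

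**Proposition II.5.** *Fix $\eta>0$. A product of $\lceil(1+\eta)k\rceil$ independent uniform transpositions is within $o(1)$, in total variation, of the uniform law on the permutations of its parity.*

## III. The Chain Started in Equilibrium

Fix $\eta\in(0,1/10)$, and put
$$s=\lfloor\eta t_*\rfloor,\qquad T=\lceil(1+4\eta)t_*\rceil\le C\beta n\ln n .$$
Under $\mathbb P^*$, the utility has density $w_{\rm id}/\bar w$ with respect to $\mathbb P$, and the chain $X$ starts at ${\rm id}$. We say that the initial weight is *size-biased*. By detailed balance and translation invariance, the environment $(w_{X_tz})_z$ seen from the chain is stationary under $\mathbb P^*$. This section works under $\mathbb P^*$.

The *transcript* of a time interval records the weight of its initial state. For each step it also records the proposed transposition (or the identity), the weight of the proposed vertex, and the decision. Given the transcript of $[0,T]$, the unqueried utilities are independent and uniform.

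### A. The Covering Tree

The reduced words form a $d$-regular tree, rooted at the empty word. Let $Y$ be the same Metropolis chain on this tree, with independent weights and a size-biased root. Its environment process is also stationary, and (1) and (2) still apply. The law of $Y$, together with its queries and weights, is invariant under automorphisms that fix the root.

We generate $X$ and $Y$ from a common initial weight and common independent inputs $(\chi_t,\xi_t,v_t)$:

- $\chi_t$ is the proposed transposition or the identity;
- $v_t$ is an independent weight, given to the proposed vertex if that vertex has not yet been queried;
- $\xi_t$ is uniform on $[0,1]$, and the proposal is accepted if $\xi_t$ is at most the ratio of the proposed weight to the current weight.

Write $X^{(i)}$ and $Y^{(i)}$ for the positions after $i$ jumps. Let $\mathcal G$ be the event that, up to time $T$, the walk $Y$ visits only regular vertices, never holds for more than $\beta K$ steps, and makes at most nine jumps towards the root among any $\lceil n^{1/6}\rceil$ consecutive jumps. By stationarity, (1) and (2),
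$$\mathbb P^*(\mathcal G^c)\le CT\big(e^{-cn^{2/3}}+e^{-cK}+n^{-5}\big)=o(1).$$
On $\mathcal G$, for jumps $i\le i'$ made by time $T$, the depths satisfy
$$|Y^{(i')}|-|Y^{(i)}|\ge(1-18n^{-1/6})(i'-i)-18.\tag{4}$$
So a ball of radius 5 contains $Y^{(i)}$ for at most $C$ indices $i$. Consequently,
$$\text{each ball of radius 4 contains at most }C\beta K\text{ queried vertices.}\tag{5}$$

**Lemma III.1.** *W.h.p. $X$ and $Y$ have the same transcript on $[0,T]$, so that $X_t=[Y_t]$. Moreover, w.h.p. all jumps $i,i'$ in this period with $i'-i\ge K$ satisfy*
$$\rho(X^{(i)},X^{(i')})\ge\min\{(i'-i)/70,\ 7n/12\}.\tag{6}$$

*Proof.* Apply an independent uniform root-fixing automorphism to the tree process. This preserves its law and the event $\mathcal G$. It also turns the word joining any two given vertices into a uniform reduced word of the same length.

By (5) and Lemma II.1(c), the expected number of pairs of queried vertices with equal products, on $\mathcal G$, is at most
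$$CT\beta Kd^{-2}+CT^2d^{-3}=o(1).$$
If there is no such pair, the transcripts agree. Inequality (6) follows from (4), Lemma II.1(d) and a union bound over at most $(T+1)^2$ pairs. ∎

### B. Renewals

Define a memoryless chain $W$ of weights from the same inputs. It starts at the root weight. At time $t$ it *moves* to $v_t$ if $\chi_t\ne{\rm id}$ and $\xi_t\le v_t/W_{t-1}$. This chain is stationary and reversible, and it moves with probability $(1-1/n)a$ per step. The probability that $Y$ jumps at a given step is the same.

Call $t$ a *renewal* if $\chi_t\neq{\rm id}$ and $\xi_t\le v_t$. Renewals occur independently with probability $p=(1-1/n)\bar w$. At a renewal, $W$ moves to a size-biased weight that is independent of the past.

Call $t$ a *defect* if $Y$ proposes a previously queried neighbour and at least one of $Y,W$ moves. Once the current weights of $Y$ and $W$ agree, the two chains move together until the next defect. We claim that, for $t\le T$,
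$$\mathbb E^*[\text{number of defects up to }t;\ \mathcal G]\le C(at+1)\beta K/d.\tag{7}$$

Given the past and a move of $W$, the transposition $\chi_t$ is uniform. So (5) bounds the defects at which $W$ moves.

A jump of $Y$ to a previously queried vertex is of one of three kinds:

1. it goes towards the root;
2. it ends a repeated visit to a vertex;
3. its destination was rejected earlier in the same holding period.

The second kind is at most twice as numerous as the first. At a regular vertex $x$, the first kind has probability at most $C\beta/d$. Given the weights, the destination is independent of the rejected proposals, and each neighbour is proposed $q/\lambda(x)$ times on average. Hence the third kind also has probability at most $C\beta/d$. The expected number of holding periods begun by time $t$ is at most $at+1$, which proves (7).

**Lemma III.2.** *For each deterministic $t\le T$, the number of jumps of $Y$ up to time $t$ is $at+o(k)$ w.h.p.*

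*Proof.* Put $\ell=\lceil\beta\ln n\rceil$. By (7), w.h.p. $Y$ and $W$ move together on $[0,\ell]$.

The probability $f(v)$ that $W$ moves from $v$ is at most $(1+\ln(1/v))/\beta$. Its second moment under the size-biased law is therefore $O(\beta^{-2})$. Because of the renewals, the kernel of $W$ contracts mean-zero functions in $L^2$ by the factor $1-p$. By reversibility, the indicators of moves at times $t_1<t_2$ have covariance at most $C\beta^{-2}(1-p)^{t_2-t_1-1}$. So the number of moves in $[0,\ell]$ has variance $O(\ell/\beta)$.

It follows that the number of jumps of $Y$ in $[0,\ell]$, divided by $a\ell$, tends to 1 in probability. Its mean tends to 1, so it also converges in $L^1$. Now use stationarity and sum over consecutive intervals of length $\ell$. ∎

Let $\Gamma_1$ and $\Gamma_2$ be the transcripts of $[0,s]$ and $[T-s,T]$. Let $\mathcal L$ be the law of $\Gamma_1$.

**Lemma III.3.** *The law of $(\Gamma_1,X_{T-s},\Gamma_2)$ is within $o(1)$ of $\mathcal L\otimes{\rm Unif}(S_n)\otimes\mathcal L$ in total variation.*

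*Proof.* By Lemma III.1 we may work with $Y$.

*Step 1: the transcripts and the parity.* The interval $(s,T-s)$ contains at least $cn$ disjoint intervals of length $\lceil\beta\ln n\rceil$. The bound (7) at $t=T$ is $o(n)$. Hence one of these intervals, a deterministic $I$, contains no defect w.h.p.

Let $\sigma_0<\dots<\sigma_\kappa=\sigma$ be the first renewals after the start of $I$, where $\kappa=\lfloor\sqrt{\ln n}\rfloor$. W.h.p. they all lie in $I$. In the absence of defects, $Y$ and $W$ move together on $[\sigma_0,\sigma]$, and $Y_\sigma$ is a newly queried vertex.

Generate a tree walk $Y'$ from the root weight $v_\sigma$ and the inputs after $\sigma$. It is a copy of $Y$, independent of $\sigma$, of $\chi_\sigma$ and of everything before time $\sigma$. The continuation of $Y$ follows $Y'$ until $Y'$ queries the neighbour $\chi_\sigma$ of its root. By (5), this happens within $T$ steps with probability $o(1)$. So w.h.p. $\Gamma_2$ equals the transcript of $Y'$ on $[T-s-\sigma,T-\sigma]$. By stationarity, the conditional law of that transcript does not depend on $\sigma$ or $\Gamma_1$.

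On the same event, $|Y_{T-s}|$ has the parity of
$$|Y_{\sigma_0-1}|+\#\{\text{moves of }W\text{ in }[\sigma_0,\sigma]\}+|Y'_{T-s-\sigma}|.$$
Condition on everything before $\sigma_0$, on the times $\sigma_i$, and on $Y'$. The numbers of moves strictly between consecutive renewals are then independent.

Consider a gap with between $\beta$ and $2\beta$ interior steps. With probability at least $c$, it begins at a height in $[\frac14,\frac12]$. From such a height, a step conditioned not to be a renewal holds with probability at least $\max\{c,1-C/\beta\}$. It moves to another height in $[\frac14,\frac12]$ with probability at least $c/\beta$. Thus "no move" and "exactly one move" in the gap both have probability bounded below.

The number of such gaps tends to infinity in probability, so the conditional parity is asymptotically uniform. Hence $\Gamma_1$, $\Gamma_2$ and the parity of $|Y_{T-s}|$ are asymptotically independent, and the parity is asymptotically uniform.

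*Step 2: the position.* Write $Y_{T-s}=\omega_1\omega_2\omega_3$, where $|\omega_1|=\lceil3\eta k/2\rceil$ and $|\omega_2|=\lceil(1+\eta)k\rceil$. By (4) and Lemma III.2, w.h.p. all vertices queried in $[0,s]$ have depth less than $|\omega_1|$, and all those queried in $[T-s,T]$ have depth greater than $|\omega_1\omega_2|$. Condition on this depth event and on $\Gamma_1,\Gamma_2,\omega_1,\omega_3$.

Consider two values of $\omega_2$ that make the concatenation reduced. They are related by an automorphism that fixes the first $|\omega_1|$ levels and preserves labels in the subtree entered by the first letter of $\omega_3$. This automorphism preserves the conditioning, so $\omega_2$ is uniform among such values.

Its law is therefore within $O(k/d)=o(1)$ of that of independent uniform letters. By Proposition II.5, $[Y_{T-s}]$ is conditionally almost uniform in its parity class. Together with Step 1, this proves the lemma. ∎

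### C. A Second Walk in the Same Landscape

The next lemma bounds the chance that a fresh run of the chain connects two distant parts of the first trajectory. The important feature is that the exponent exceeds $1/2$.

**Lemma III.4.** *W.h.p. the following holds. Let $i,i'$ be jump indices reached by time $T$, with $|i-i'|\ge\eta k/2$. For all $u\in B(X^{(i)},2)$ and $v\in B(X^{(i')},2)$,*
$$P_u(\text{the chain hits }v\text{ within }T\text{ steps})\le N^{-0.56}.$$

*Proof.* Let $\mathcal V=\bigcup_{t\le T}B(X_t,2)$, so that $|\mathcal V|\le n^C$. By stationarity and (1), w.h.p. every vertex within distance $K$ of $\mathcal V$ is regular.

For $z,z'\notin\mathcal V$, let $G(z,z')$ be the sum of the probabilities of all paths from $z$ to $z'$ that have length at most $T$ and avoid $\mathcal V$. These probabilities involve only unqueried utilities. Hence the conditional mean of $G(z,z')$, given the transcript, is at most $\sum_{t\le T}\mathbb EP^t(z,z')$.

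The averaged kernel $\mathbb EP^t$ is invariant under left and right translations. It therefore depends only on the conjugacy class of $z^{-1}z'$. By Lemma II.1(b), Markov's inequality and a union bound, w.h.p.
$$G(z,z')\le n^C(2e/n)^{\rho(z,z')}\quad\text{for all }z,z'\notin\mathcal V\text{ adjacent to }\mathcal V.\tag{8}$$

Fix a landscape and a trajectory with these properties and with (6). For the new walk put $u_0=u$. Let $u_{j+1}$ be the first vertex of $\mathcal V$, visited after $u_j$, whose distance from $u_j$ is at least $K$. Let $H(y,y')$ be the probability that the marked vertex following $y$ is $y'$ and is reached within $T$ steps. Write $r=\rho(y,y')\ge K$.

Lemma II.3 gives $H(y,y')\le(T+1)n^{-K/2}$. If $r>2K$, the walk reaches $y'$ by an excursion outside $\mathcal V$ that starts in $B(y,K)$. Summing (8) over the starting time and the endpoints of this excursion gives $H(y,y')\le n^C(2e/n)^{r-K-1}$. These two bounds imply
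$$H(y,y')\le n^{-r/5}\ \text{ for all }r\ge K,\qquad H(y,y')\le n^{-0.57n}\ \text{ for }r\ge0.58n.$$
In particular,
$$\sum_{y'}H(y,y')\,n^{\rho(y,y')/10}\le|\mathcal V|\,n^{-K/10}\le\tfrac12.\tag{9}$$

If the walk hits $v$, some marked sequence $u_0,\dots,u_l$ ends within distance $K$ of $v$. By (9), the sequences that contain a step of length at least $0.58n$ have total weight at most $4|\mathcal V|n^{-0.57n}$.

For any other sequence, assign to each marked vertex the index of a point of the first trajectory within distance 2 of it. By (6), a step of length $r$ changes this index by at most $80r$. So the step lengths add up to at least $\eta k/160-K\ge6n$. By (9), these sequences have total weight at most $2n^{-0.6n}$. Since $N\le n^n$, the lemma follows. ∎

## IV. Main Result

The first theorem gives cutoff from all regular matchings simultaneously.

**Theorem IV.1.** *Let $1\le\beta\le n^{4/3}$, and fix $\eta\in(0,1/10)$. W.h.p. the following hold uniformly over all regular $x$.*

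(a) *$\|P^t(x,\cdot)-\pi\|_{\rm TV}=o(1)$ for $t\ge(1+5\eta)t_*$.*

(b) *With $P_x$-probability $1-o(1)$, at least $\frac12n^{\eta/2}$ edges of $x$ remain in the matching until time $(1-\eta)t_*$.*

The second theorem gives the mixing time from the worst matching.

**Theorem IV.2.** *Let $1\le\beta=\beta_n\le n^{4/3}$, and fix $\epsilon\in(0,1)$. Then*
$$\frac{\tau_\epsilon}{t_*+\theta_*\ln(1/\epsilon)}\longrightarrow1\quad\text{in probability.}$$

To pass from an equilibrium start to every regular start, we use a standard form of Talagrand's convex distance inequality [14].

**Proposition IV.3.** *Let $F$ be a function of independent variables $U(z)$. Suppose there are $c_z(U)\ge0$ such that, for all $U,U'$,*
$$F(U)-F(U')\le\sum_{z:\,U(z)\ne U'(z)}c_z(U),\qquad \sum_zc_z(U)^2\le\delta.$$
*Then $\mathbb P(F\ge{\rm Median}(F)+u)\le2e^{-u^2/(4\delta)}$ for $u>0$.*

Define $\varphi_y=\varphi^+_y+\varphi^-_y$ as follows. The first term is
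$$\varphi_y^+=\sum_z\big(P^T(y,z)-\tilde\pi(z)\big)_+ .$$
The second term $\varphi_y^-$ is the $P_y$-probability that fewer than $n^{\eta/2}$ edges of $y$ remain in the matching until time $(1-\eta)t_*$. Both terms lie in $[0,1]$.

**Lemma IV.4.** *$\mathbb E[w_y\varphi_y]/\bar w\to0$.*

*Proof.* By translation invariance, this quantity equals $\mathbb E^*\varphi_{\rm id}$.

*The term $\varphi^-$.* By Lemma III.2, w.h.p. $Y$ makes at most $(1-0.9\eta)k$ jumps by time $(1-\eta)t_*$. Whenever $Y$ crosses a new edge, that edge is uniform among the uncrossed edges at the current vertex, given the past trajectory. This follows from the symmetry of the tree. On $\mathcal G$ at most $C$ edges are excluded.

The labels of the new edges can therefore be coupled w.h.p. with independent uniform transpositions. Among $\lfloor(1-0.9\eta)k\rfloor$ such transpositions, the number of untouched points has mean $(1+o(1))n^{0.9\eta}$ and variance at most its mean. With Lemma III.1, this gives $\mathbb E^*\varphi^-_{\rm id}\to0$.

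*The term $\varphi^+$.* Put $L(U,y)=P^T({\rm id},y)/\tilde\pi(y)$ and $L=L(U,X_T)$. Then
$$\mathbb E^*\varphi^+_{\rm id}=\mathbb E^*(1-1/L)_+,\qquad \mathbb E^*[1/L]\le\mathbb E^*\sum_y\tilde\pi(y)=1+o(1).\tag{10}$$
It suffices to show that $L\to1$ in probability.

Form $U'$ by resampling the utilities that are queried in $[0,T]$ but appear in neither $\Gamma_1$ nor $\Gamma_2$. A path that stays at distance at least 3 from $\{X_t:s\le t\le T-s\}$ has the same probability under $U$ and $U'$. Every other path from ${\rm id}$ to $X_T$ passes through one of at most $n^C$ vertices near this middle segment.

By Lemma III.2 and two applications of Lemma III.4, the latter paths w.h.p. have total probability at most $n^CN^{-1.12}$. The weight of $X_T$ is not resampled, and $\tilde\pi(X_T)\ge1/(nN)$ w.h.p. Therefore
$$L\le L(U',X_T)+o(1)\quad\text{w.h.p.}\tag{11}$$

Let $\mathbb Q$ be the measure $(w_{\rm id}/\bar w)\,\tilde\pi(z)\,\mathbb P(dU)$ on pairs $(U,z)$. It has mass $1+o(1)$, and $\int L(U,z)\,d\mathbb Q=1$. We claim that the law of $(U',X_T)$ is within $o(1)$ of $\mathbb Q$.

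Under $\mathbb Q$, run independent chains from ${\rm id}$ and from $z$ for $s$ steps. Consider the triple formed by the first transcript, $z$, and the second transcript. On the event that the two queried sets are disjoint, its measure is exactly $\mathcal L\otimes{\rm Unif}\otimes\mathcal L$, and the remaining utilities are conditionally independent and uniform. The product measure gives this event probability at least $1-(s+1)^2/N$.

Under $\mathbb P^*$, the values of $U'$ not recorded in $(\Gamma_1,X_{T-s},\Gamma_2)$ are also conditionally independent and uniform. So Lemma III.3 matches the two experiments up to $o(1)$. Since $\tilde\pi P^s=\tilde\pi$, replacing $z$ by the endpoint of its chain preserves $\mathbb Q$. This proves the claim.

For fixed $M>1$ put $L_M=\min\{L,M\}$. The claim and (11) give $\mathbb E^*L_M\le1+o(1)$. Together with (10), this yields
$$\mathbb E^*\big[L_M+1/L_M-2\big]\le1/M+o(1).$$
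The integrand equals $(L_M-1)^2/L_M$. Letting $M\to\infty$ shows that $L\to1$ in probability. ∎

*Proof of Theorem IV.1.* Fix $x$. Let $B=B(x,K)$, and let $\Sigma$ be the sphere of radius $K+1$ about $x$.

*Step 1: concentration for a spread-out start.* For $y\in\Sigma$ set
$$\psi_y=\varphi_y+2P_y(B\text{ is queried by time }T)\le4 .$$
Under the law size-biased at $y$, all of $B(x,2K)$ is regular w.h.p., by (1). In that case the first holding period queries $B$ with probability at most $CK^2\beta/d$. Otherwise the chain jumps to distance $K+2$. By Lemma II.3, it then returns to $B(x,K+1)$ within $T$ steps with probability $o(1)$. With Lemma IV.4, this gives $\mathbb E[w_y\psi_y]/\bar w=o(1)$, uniformly in $x$ and $y$.

Let $g\ge0$ be a deterministic function on $\Sigma$ with $\sum g\le1$ and $g\le n^{-K/2}$. Put
$$\mu(y)=g(y)w_y/\bar w,\qquad F(U)=\sum_y\mu(y)\psi_y(U).$$
Then $\mathbb EF=o(1)$.

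Suppose that $U$ and $U'$ differ only on a set $\Delta$. Their chains can be coupled until $\Delta$ is queried, so
$$|\varphi_y(U)-\varphi_y(U')|\le2P_y(\Delta\text{ is queried by time }T)+\frac{|\Delta|}{N\bar w}.\tag{12}$$
The same holds for $\psi_y$ with 4 in place of 2. Since the initial state counts as queried, $F$ satisfies the first hypothesis of Proposition IV.3 with
$$c_z(U)=4\sum_y\mu(y)P_y(z\text{ is queried by time }T)+\frac1{N\bar w^2}.$$

At most $T+1$ vertices are queried, so $\sum_zc_z\le n^C$. We have $\mu\le n^{-K/2}w/\bar w$ and $wP=w$, so $\mu P^t\le n^{-K/2}/\bar w$ for every $t$. The proposal kernel is doubly stochastic, and hence $\max_zc_z\le n^{C-K/2}$. Thus $\sum_zc_z^2\le n^{C'-K/2}$ for every $U$.

Proposition IV.3 with $u=1/n$ now gives $F=o(1)$ except with probability $o(1/N)$, uniformly in $g$.

*Step 2: the exit law.* Let $\nu(z)$ be the $P_x$-probability that the first $K$ jumps all start at regular vertices, all increase the distance from $x$, and end at $z$. This depends only on $U|_B$. By (2) and Lemma II.1(a),
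$$\nu(z)\le(CK^2n^{-2/3})^K\le n^{-K/2}.$$
For $y\in\Sigma$ put $g(y)=d^{-1}\sum_{z\sim y}\nu(z)$.

Let $\tilde U$ be $U$ with its values on $B$ resampled. It is independent of $g$, so Step 1 applies to $F(\tilde U)$. By (12), $\varphi_y(U)\le\psi_y(\tilde U)+|B|/(N\bar w)$. A union bound shows that w.h.p., for all $x$ simultaneously,
$$\sum_{y\in\Sigma}g(y)\,\frac{w_y}{\bar w}\,\varphi_y(U)=o(1).\tag{13}$$

*Step 3: a regular start.* Let $x$ be regular. By Lemmas II.1(a) and II.2, the first $K+1$ jumps all start at regular vertices and go outwards, except with probability $CK(\sqrt n+K^2)n^{-2/3}=o(1)$. By (2), with probability $1-o(1)$ they take at most $\beta K^2=o(t_*)$ steps.

Also by (2), the expected height after $K$ jumps, restricted to paths whose jumps start at regular vertices, is at most $(3/4)^K\beta+8\le9$. On the outward regular paths for which this height is at most $M$, the law of $X^{(K+1)}$ is bounded by $2e^Mg(y)w_y/\bar w$. Hence (13) gives
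$$E_x\,\varphi_{X^{(K+1)}}\le18/M+o(1)\quad\text{for every fixed }M.$$
So this expectation is $o(1)$.

Both assertions now follow from the strong Markov property at jump $K+1$. For (a), use $\|\tilde\pi-\pi\|_1=o(1)$ and the monotonicity of the distance in time. For (b), note that the first $K+1$ jumps disturb at most $2K+2$ edges. ∎

*Proof of Theorem IV.2.* Take $\eta$ small enough that $6\eta<\ln(1/\epsilon)$.

*Upper bound.* Put
$$t'=\big\lceil e^{3\eta}\max\{\theta_*,\beta\sqrt n\}\ln(1/\epsilon)\big\rceil .$$
By (3) and Lemma II.4(a), from any start the chain reaches a regular vertex within $t'$ steps, except with probability at most $\epsilon^{e^\eta}<\epsilon$. Theorem IV.1(a) then gives $\tau_\epsilon\le t'+\lceil(1+5\eta)t_*\rceil$. Here $\beta\sqrt n=o(t_*)$.

*Lower bound.* Let $A_x$ be the set of matchings that share at least $l=\lceil n^{\eta/3}\rceil$ edges with $x$. Since $|A_x|\le N/l!$, w.h.p. $\pi(A_x)=o(1)$ for all $x$. Starting from a regular vertex, Theorem IV.1(b) gives $\tau_\epsilon\ge\lfloor(1-\eta)t_*\rfloor$. This suffices when $\beta<n/3$, because then $\theta_*=o(t_*)$.

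If $\beta\ge n/3$, then $\theta_*\ge\beta\sqrt n$. Start at a vertex $x$ given by Lemma II.4(b), and put
$$t''=\big\lfloor e^{-4\eta}\theta_*\big(\ln(1/\epsilon)-6\eta\big)\big\rfloor .$$
With probability at least $\epsilon e^{6\eta}$, the first jump occurs after time $t''$. Its destination is independent of its time. By (3) and Lemma II.4, the destination is regular with probability at least $\lambda^-(x)/\lambda(x)\ge e^{-5\eta}$.

By Theorem IV.1(b), the chain therefore lies in $A_x$ at time $t''+\lfloor(1-\eta)t_*\rfloor$ with probability at least $\epsilon e^\eta-o(1)$. So $\tau_\epsilon$ exceeds this time. Letting $\eta\to0$ in the two bounds completes the proof. ∎

Recall that *cutoff* means $\tau_\epsilon/\tau_{1-\epsilon}\to1$ for every fixed $\epsilon$, here in probability.

**Corollary IV.5.** *Let $\beta\ge1$.*

(a) *W.h.p. $\tau_{1/4}$ is polynomial in $n$ if $\beta=O(n)$, and superpolynomial if $\beta/n\to\infty$. If $\beta/n\to b\in(0,\infty)$, then $\tau_{1/4}=n^{\max\{2,\,1+2b\}+o(1)}$.*

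(b) *Suppose that $\beta=\frac n2\big(1+\frac{\ln\ln n+c_n}{\ln n}\big)\le n^{4/3}$. The chain has cutoff if and only if $c_n\to-\infty$. If $c_n\to c_\infty\in\mathbb R$, then in probability*
$$\frac{8\,\tau_\epsilon}{n^2\ln n}\longrightarrow1+4e^{c_\infty-\gamma}\ln\frac1\epsilon .$$

*Proof.* For $\beta\le n^{4/3}$, both parts follow from Theorem IV.2 and the identity
$$\ln\frac{\theta_*}{t_*}=\ln(2a\beta)-\gamma+c_n-\frac{\ln\ln n+c_n}{\ln n}.$$
Here $1\le2a\beta\le4$, and $2a\beta\to4$ as $\beta\to\infty$.

For larger $\beta$, take the two vertices that Lemma II.4(b) provides at $\beta=n^{4/3}$. Exit probabilities do not increase with $\beta$. One of the two vertices has $\pi(x)\le1/2$, and so $\tau_{1/4}\ge c/\lambda(x)$ is superpolynomial. ∎

## V. Conclusion

For a typical utility, the chain of [1] mixes rapidly for inverse temperatures up to order $n$, far beyond the logarithmic range that can be guaranteed for all utilities. Its mixing time is the time needed to leave the deepest local maximum plus the time needed to accept $\frac12n\ln n$ transpositions. A typical utility has no short description and must be treated as an oracle, so these results do not bear on the NP-hard instances of [1].

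Two cases remain open. For unequal sides $m<n$, the transition graph can contain large cliques, and our tree approximation would have to be replaced. For $\beta>n^{4/3}$ we have proved slow mixing, but not the first-order formula.

## Appendix: Proofs of the Preliminary Results

*Proof of Lemma II.1.* The distance $\rho({\rm id},x)$ is $n$ minus the number of cycles of $x$. A transposition either splits one cycle or merges two.

(a) If the cycle lengths $\ell_i$ satisfy $\sum(\ell_i-1)=r$, there are $\sum\binom{\ell_i}2\le\binom{r+1}2$ splitting transpositions. The case $r=2$ bounds the number of common neighbours.

(b) Suppose that $x$ is at distance $r$ from the identity and has $m_j$ cycles of length $j$. Its centralizer has order $\prod j^{m_j}m_j!\le2^r(n-r)!$. Also $n!/(n-r)!\ge(n!)^{r/n}\ge(n/e)^r$.

(c) Odd lengths and length 2 cannot give the identity. If $2i$ transpositions have product ${\rm id}$, then every point they involve occurs at least twice. There are at most $C_in^{2i}$ such words. So the simple random walk kernel $Q$ satisfies $Q^{2i}({\rm id},{\rm id})\le Cd^{-i}$ for $i=2,3$. By Cauchy–Schwarz, the same bound holds for every entry of $Q^{2i}$. Given the earlier letters, the last four or six letters of a reduced word have bounded density with respect to independent letters. This proves (c).

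(d) Let $Z$ count the cycles of length at most 2 in the running product. A letter changes $Z$ by at most 2, and at most $2n$ letters increase it. At least $Z(n-2)/2$ letters merge a short cycle with another cycle, and these decrease $Z$.

When $Z\ge n/10$, a decrease thus has conditional probability at least $1/11$, while an increase has probability $O(1/n)$. So in all cases
$$\mathbb E[e^{Z_{i+1}}\mid\text{past}]\le e^{-1/20}e^{Z_i}+e^{2+n/10},$$
and hence $\mathbb Ee^{Z_\ell}\le e^{n-\ell/20}+Ce^{n/10}$. By Markov's inequality, $Z_\ell\le\max\{n-\ell/40,\,n/8\}$ except with the stated probability. There are at most $Z+(n-Z)/3$ cycles in total, so the distance is at least $\frac23(n-Z)$. ∎

*Proof of Lemma II.2.* Fix $j=\lceil\sqrt n\rceil$ vertices. Each shares at most $3j=o(d/J)$ of its neighbours with the others. If such a vertex is irregular, then some interval count among its unshared neighbours deviates from its mean by at least $0.005d/J$. These events are independent, so all of them occur with probability at most $e^{-cjn^{2/3}}$. A union bound over at most $Nd^j$ choices proves the first assertion.

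Within one interval, heights differ by at most $0.01$. For regular $x$ this gives
$$\sum_{y\sim x}\min\{w_x,w_y\}\ge w_x\sum_{y\sim x}w_y\ge\tfrac12w_xd\bar w,$$
which proves the first two bounds in (2).

For the third bound, consider the probability density proportional to $\min\{1,e^{h_x-h}\}$ on $[0,\beta]$. Its mean is at most the corresponding mean on $[0,\infty)$, which is
$$\frac{h_x^2/2+h_x+1}{h_x+1}\le\frac{h_x}2+1.$$
Comparing interval by interval, the mean height under $\hat P(x,\cdot)$ is at most $\frac{1.01}{0.99}e^{0.02}(h_x/2+1.01)\le\frac34h_x+2$. ∎

*Proof of Lemma II.3.* Put $f(y)=n^{-\min\{\rho(y,v),R\}/2}$. By (2) and Lemma II.1(a), a jump from a vertex of $B(v,R)$ approaches $v$ with probability at most $CR^2n^{-2/3}$. Hence $Pf\le f$ at distances $1,\dots,R-1$, and $Pf\le f+n^{-R/2}$ at larger distances. So $f(X_t)-tn^{-R/2}$ is a supermartingale until the chain enters $B(v,i)$. Optional stopping gives the claim. ∎

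*Proof of Lemma II.4.* Put $j=\lceil\sqrt n\rceil$. If $\beta\le\sqrt n$, then by (1) w.h.p. all vertices are regular. In that case $\lambda^-(x)\ge q(d\bar w/2-j)\ge c/\beta$, which proves (a).

Now let $\beta>\sqrt n$, and put $D=d/\beta\ge cn^{2/3}$. Suppose that $\zeta\to\infty$ with $\ln^2\zeta=o(\beta)$, as holds for both choices below. Then
$$\Lambda:=\mathbb Ee^{-\zeta w}=1-\frac1\beta\int_{\zeta e^{-\beta}}^\zeta\frac{1-e^{-u}}u\,du=\exp\Big(-\frac{\ln\zeta+\gamma+o(1)}\beta\Big).$$
Stirling's formula gives
$$D\big(\ln(\theta_*/\beta)+\gamma-1\big)=(n-1)\ln(n/e)=\ln N+O(\ln n).\tag{14}$$

(a) Take $\zeta=e^\eta\max\{\theta_*/\beta,\sqrt n\}$. Sum over the choices of omitted neighbours and apply the exponential Markov inequality. By (14),
$$\mathbb P\big(\lambda^-(x)\le qD/\zeta\big)\le d^{\,j}e^D\Lambda^{d-j}\le N^{-1}e^{-\eta D+o(D)}.$$
Since $qD=(1-1/n)/\beta$, a union bound over $x$ proves (a).

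(b) Take $\zeta=e^{-\eta}\theta_*/\beta$, and let $S=\sum_{y\sim x}w_y$. Tilt each summand by the density $e^{-\zeta w}/\Lambda$. Under the tilted law, $\zeta w$ has first and second moments $(1+o(1))/\beta$. So $\zeta S$ has mean $(1+o(1))D$ and variance $O(D)$. Undoing the tilt and using (14),
$$\mathbb P\big(|\zeta S-D|\le\eta D/4\big)\ge\tfrac12\Lambda^de^{D-\eta D/4}\ge N^{-1}e^{\eta D/2}.$$
Independently, $h_x\le\eta$ with probability $\eta/\beta$. When both events occur, $\lambda(x)\le qS/w_x\le e^{3\eta}/\theta_*$.

There are at least $N/(d^2+1)$ vertices at mutual distance at least 3, and the corresponding events are independent. The expected number that occur is at least $\eta e^{\eta D/2}/(\beta(d^2+1))$, which tends to infinity. So w.h.p. at least two occur. ∎
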